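\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title[Sample complexity of polynomial constraints]{The sample complexity of testing a polynomial constraint in a Gaussian covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Latent variable models are often tested through polynomials that must vanish on the covariance matrix. Incomplete U-statistics give such tests a null distribution that is insensitive to singularities, with an error bound that depends on the polynomial only through its degree. How many observations are needed for power, by this or any other test, is a separate question.

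We study it for $p$-variate Gaussian data with covariance eigenvalues in $[1/2,2]$, and alternatives separated from the null by a small Frobenius distance $\eps$. In the worst case over polynomials of degree at most $m$, the sample complexity has order $1/\eps^2$ for $m=1$, $p/\eps^2$ for $m=2$, and $p^2/\eps^2$ for every $m\ge3$. Thus no quadratic constraint costs more, in order, than a simple hypothesis, while one cubic without singular points can cost as much as estimating the whole matrix. For a Gaussian random form of fixed degree $m\geq2$ in the cross-covariances between two halves of the variables, the order is $p^{2-2/m}/\eps^2$, for large $p$ and with any prescribed probability below one. It becomes $\eps^{-2}(1+p\eps/R)^{2-2/m}$ if the cross-covariances have norm at least $R$, for a small $R\ge\eps$, and the gradient has typical size. These last two rates are attained by a Studentized incomplete U-statistic on a block design, which obeys a singularity-agnostic Berry-Esseen bound.
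\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $\bX_1,\dots,\bX_n$ be independent $\cN_p(0,\Theta)$ vectors with $\Theta$ positive definite, and let $f$ be a non-constant real polynomial of degree at most $m$ in the entries of $\Theta$. Our subject is the hypothesis
\begin{equation}\label{H}
H:\ f(\Theta)=0 .
\end{equation}
The classical example is the vanishing tetrad of \citet{spearman}, and many others arise in factor analysis and graphical models \citep{dss,std}. A constraint may involve all $p$ variables. Sphericity is the quadratic constraint $p\tr(\Theta^2)-(\tr\Theta)^2=0$, and any finite system of equations takes the form \eqref{H} after summing squares.

A null point is \emph{singular} if $\nabla f$ vanishes there, and \emph{regular} otherwise. The likelihood ratio and Wald statistics can have non-standard limits at singular points \citep{drton,dx,dufour}, and \citet{bei} prove impossibility results for inference near such points in fixed dimension. To restore a normal limit, \citet{sdl} proposed incomplete U-statistics with a computational budget proportional to $n$. \citet{ls} showed that the standardized statistic is then within $C(m)n^{-1/2}(\log n)^{3m}$ of the standard normal law at every null point. Their constant involves neither the singularity status of $H$, nor the coefficients of $f$, nor $p$. As far as size is concerned, only the degree matters.

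This raises the corresponding question about power. What does the degree say about the number of observations needed to detect a violation of $H$? How much of that cost is due to a nearby singularity, and can a singularity-agnostic test avoid paying more?

Let $\bS$ be the space of real symmetric $p\times p$ matrices with the Frobenius norm $|\cdot|$, and put
\[
\delta_{\bR}(\Theta)=\inf\{|\Theta-\Theta'|:\Theta'\in\bS,\ f(\Theta')=0\},\qquad
\cP=\{\Theta\in\bS: I/2\preceq\Theta\preceq 2I\}.
\]
For $\cQ\subset\cP$, the \emph{sample complexity} $n^*(f,\eps;\cQ)$ is the least $n$ for which some test, possibly randomized, rejects with probability
\begin{itemize}
\item at most $1/4$ at every $\Theta\in\cQ$ with $f(\Theta)=0$, and
\item at least $3/4$ at every $\Theta\in\cQ$ with $\delta_{\bR}(\Theta)\ge\eps$.
\end{itemize}
We write $n^*(f,\eps)$ when $\cQ=\cP$. This number depends on the zero set only, and not on the polynomial chosen to describe it.

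The benchmarks are $p/\eps^2$ observations for the simple hypothesis $\Theta=I$ \citep{caima}, and $p^2/\eps^2$ for estimating $\Theta$ to accuracy $\eps$. The closest work on composite nulls that we know concerns Gaussian means. \citet{bcg} study convex nulls, including half-spaces, balls and the orthant, and show that the orthant is nearly as hard to test as the mean is to estimate. \citet{cd} study nulls defined by a quadratic functional, with separation measured by the value of the functional. We know of no earlier determination of the rate for general quadrics, or for hypersurfaces of a given higher degree.

\subsection{New contributions}
For $\Theta\in\cP$ and sufficiently small $\eps$, we prove the following.
\begin{enumerate}
\item The worst-case sample complexity in degree at most $m$ is $p^{\min(m-1,2)}/\eps^2$, up to absolute constants (Theorem~\ref{thm:worst}). In particular, the full cost of estimation is reached at degree three, by a hypothesis that is regular everywhere.
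\item For large $p$, most forms of degree $m\ge 2$ in a block of cross-covariances have sample complexity of order $p^{2-2/m}/\eps^2$. Among parameters whose gradient has typical size, we also find the order at which this cost decays with the distance from the singular vertex (Theorem~\ref{thm:generic}).
\item The rates in (ii) are attained by an incomplete U-statistic with a deterministic block design, which is singularity-agnostic for every $f$ (Theorem~\ref{thm:block}). A budget proportional to $n$ can instead require the square of the optimal sample size (Section~\ref{sec:linear}).
\end{enumerate}

The upper bound for quadrics comes from a test that debiases the Lagrange dual of the squared distance to the null. The duality is familiar from trust-region problems \citep{more}, and the monotonicity that lets us maximize over the multiplier without a logarithmic loss is that of ordered smoothers \citep{kneip}. The lower bounds use the second moment method \citep{is}, averaged over a random choice of the \emph{hypothesis}. This averaging is akin to soft covering \citep{wyner}, and the overlap calculations resemble those for spiked tensors \citep{mrz}. Studentizing over independent blocks is also an established device \citep{im,zgb}; see \citet{kr} for a related approach by sample splitting.

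\subsection{Outline and notation}
Section~\ref{sec:block} introduces the block statistic. Section~\ref{sec:main} states and proves the main results, using the test for quadrics developed in Section~\ref{sec:quad}. Section~\ref{sec:disc} discusses open issues. The appendices contain standard facts, labelled (A1)--(A5), and the proofs of two lemmas.

We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm of a matrix or real multilinear form, and $\|\cdot\|_q$ for the $L_q$-norm. The dimension of $\bS$ is $D\le p^2$. The distance $\delta_{\bC}(\Theta)$ is defined like $\delta_{\bR}(\Theta)$, with $\Theta'$ ranging over complex symmetric matrices, so $\delta_{\bC}\le\delta_{\bR}$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change from line to line, and are absolute unless a dependence is indicated.

If $S$ is the average of $\ell$ of the matrices $\bX_i\bX_i^T$ and $\Theta\in\cP$, then
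\begin{equation}\label{cov}
\var\ip{U}{S}=\frac{2\tr(U\Theta U\Theta)}{\ell}\in\Big[\frac{|U|^2}{2\ell},\frac{8|U|^2}{\ell}\Big]\quad\text{for all }U\in\bS .
\end{equation}

\section{Why a block design for $H$?}\label{sec:block}

\subsection{A block incomplete U-statistic for $H$}
Let $F:\bS^m\to\bR$ be the unique symmetric function that is affine in each argument and satisfies $F(\Theta,\dots,\Theta)=f(\Theta)$. The unbiased kernel used by \citet{ls} is
\[
h(x_1,\dots,x_m)=F(x_1x_1^T,\dots,x_mx_m^T).
\]
Fix $K\ge2$ with $mK\le n$. Split the sample into $K$ blocks, each consisting of $m$ groups of size $\ell=\lfloor n/(mK)\rfloor$, and let $S_{j1},\dots,S_{jm}$ be the sample covariance matrices of the groups in block $j$. Define
\[
Y_j=F(S_{j1},\dots,S_{jm}),\quad \bar Y=\frac1K\sum_jY_j,\quad \hat s^2=\frac1K\sum_j(Y_j-\bar Y)^2,\quad
\hat T_K=\frac{\sqrt K\,\bar Y}{\hat s}.
\]
The $Y_j$ are i.i.d.\ with mean $f(\Theta)$. Since $F$ is multi-affine, $\bar Y$ is the incomplete U-statistic that averages $h$ over the $K\ell^m$ tuples taking one observation from each group of a block.

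\subsection{The shortfall of a linear budget}\label{sec:linear}
Let $U'_{n,N}$ be the Bernoulli-sampled statistic of \citet{ls}. It is standardized by $\sigma^2=m^2\sigma_g^2+(n/N)\sigma_h^2$, where $\sigma_h^2$ and $\sigma_g^2$ are the variances of $h$ and of its first projection. Take $f(\Theta)=|\Theta-I|^2$, a budget $n\le N\le 2n$, and an alternative with $|\Theta-I|=\eps\le1/2$.

The second Hoeffding projection of $h$ is $\ip{\bX_1\bX_1^T-\Theta}{\bX_2\bX_2^T-\Theta}$, whose variance is at least $D/4$ by \eqref{cov}. Hence $\sigma\ge p/4$. Their Berry-Esseen bound, applied to $f-\eps^2$, shows that $\sqrt nU'_{n,N}/\sigma$ is asymptotically normal with unit variance and mean at most $4\sqrt n\eps^2/p$. Power against this alternative therefore takes on the order of $p^2/\eps^4$ observations, although $p/\eps^2$ are enough.

\subsection{Size and power of the block statistic}
Write $f_r=\nabla^rf(\Theta)/r!$, a symmetric $r$-linear form on $\bS$.

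\begin{lemma}[Relative variance of a block]\label{lem:var}
Let $\Theta\in\cP$, $f(\Theta)\ne0$ and $\gamma^2=\var(Y_1)/f(\Theta)^2$. Then, for $z>0$,
\[
\gamma^2\le\sum_{r=1}^m\binom mr^{-1}\Big(\frac8\ell\Big)^rp^{2r-2}\frac{\|f_r\|^2}{f(\Theta)^2},
\qquad
P(|\hat T_K|\le z)\le\frac{4(1+z^2)\gamma^2}{K}.
\]
\end{lemma}

\begin{proof}
With $E_i=S_{1i}-\Theta$, Taylor's formula and the uniqueness of $F$ give
\[
Y_1=f(\Theta)+\sum_{r=1}^m\binom mr^{-1}\sum_{i_1<\dots<i_r}f_r[E_{i_1},\dots,E_{i_r}].
\]
The summands are orthogonal. By independence and \eqref{cov}, the covariance operator of $E_{i_1}\otimes\dots\otimes E_{i_r}$ has norm at most $(8/\ell)^r$. In an orthonormal basis, fixing all but one index of $f_r$ leaves a vector of length at most $\|f_r\|$, so the squared entries of $f_r$ sum to at most $D^{r-1}\|f_r\|^2$. This proves the first bound.

If $|\hat T_K|\le z$, then either $|\bar Y-f(\Theta)|\ge|f(\Theta)|/2$ or $\hat s\ge\sqrt K|f(\Theta)|/(2z)$. Markov's inequality gives the second bound.
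\end{proof}

\begin{theorem}[Size and power of $\hat T_K$]\label{thm:block}
Let $f$ be any non-constant polynomial of degree at most $m$.
\begin{enumerate}
\item For every positive definite $\Theta$ with $f(\Theta)=0$,
\[
\sup_z|P(\hat T_K\le z)-\Phi(z)|\le C8^m/\sqrt K .
\]
\item If $\Theta\in\cP$, $0<\eps\le1$, $\delta_{\bC}(\Theta)\ge\eps$ and $n\ge16mKp^{2-2/m}/\eps^2$, then for $z>0$,
\[
P(|\hat T_K|\le z)\le C(m)(1+z^2)\frac{p^{2-2/m}}{n\eps^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The variable $Y_1$ is a polynomial of degree at most $2m$ in the data. This polynomial is not constant, because its mean varies with $\Theta$, so $\var(Y_1)>0$. \citet{bg} proved that the Student statistic of $K$ i.i.d.\ centered variables has Kolmogorov distance at most $C\|Y_1\|_3^3/(\|Y_1\|_2^3\sqrt K)$ from $\cN(0,1)$. By hypercontractivity (A1), the moment ratio is at most $8^m$.

(ii) For a unit $U\in\bS$, the polynomial $t\mapsto f(\Theta+tU)$ has no complex root with $|t|<\eps$. It thus equals $f(\Theta)\prod_{j=1}^m(1-\zeta_jt)$ with all $|\zeta_j|\le1/\eps$. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal \citep{banach}, so
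\[
\|f_r\|\le\binom mr\eps^{-r}|f(\Theta)| .
\]
Put $a=\ell\eps^2/(8p^{2-2/m})$. Since $\ell\ge n/(2mK)$, we have $a\ge1$. Lemma~\ref{lem:var} gives
\[
\gamma^2\le\sum_{r=1}^m\binom mra^{-r}p^{2r/m-2}\le2^m/a,
\]
and its second bound finishes the proof.
\end{proof}

By the \emph{block test} we mean the test that rejects when $|\hat T_K|>2$, with $K=K(m)$ so large that the bound in (i) is at most $1/10$. Its size is at most $1/4$.

\section{Sharp sample complexity bounds for $H$}\label{sec:main}

\begin{theorem}[The worst case in each degree]\label{thm:worst}
There are absolute constants $c,C,\eps_0>0$ such that, for all $m,p\ge1$ and $0<\eps\le\eps_0$,
\[
c\,\frac{p^{\min(m-1,2)}}{\eps^2}\le\sup_{1\le\deg f\le m}n^*(f,\eps)\le C\,\frac{p^{\min(m-1,2)}}{\eps^2}.
\]
For $m\ge3$, the lower bound holds for a polynomial of degree at most three, depending on $p$ and $\eps$, whose gradient is non-zero at each of its zeros.
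\end{theorem}

The second result concerns typical constraints. Let $p_1=\lfloor p/2\rfloor$ and $d=p_1^2$. Let $b=b(\Theta)\in\bR^d$ list the covariances between the first $p_1$ variables and the next $p_1$. Consider the random form
\begin{equation}\label{form}
f(b)=\sum_{i_1,\dots,i_m=1}^dG_{i_1\dots i_m}b_{i_1}\cdots b_{i_m},\qquad G_{i_1\dots i_m}\ \text{i.i.d. }\cN(0,1).
\end{equation}
The coefficients are drawn once and are known to the statistician. As $\bE f(b)f(b')=\ip b{b'}^m$, the law of $f$ is rotation invariant. For $m\ge2$ the hypothesis is singular at $b=0$, where the two groups of variables are independent. To describe parameters that are regular but possibly near-singular, let
\[
\cP_R=\big\{\Theta\in\cP:\ |b|\ge R,\ \ |\nabla f(b)|\ge\tfrac12\sqrt d\,|b|^{m-1}\big\}.
\]
At any fixed $b$, the gradient condition holds with probability tending to one as $p\to\infty$.

\begin{theorem}[Typical singular and near-singular constraints]\label{thm:generic}
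Fix $m\ge2$ and $\eta\in(0,1)$. There are positive constants $c,C,R_0,p_0$, depending only on $m$ and $\eta$, with the following property. For any $p\ge p_0$ and $0<\eps\le R\le R_0$, each statement below holds with probability at least $1-\eta$ over the form \eqref{form}:
\begin{enumerate}
\item $\displaystyle c\,\frac{p^{2-2/m}}{\eps^2}\le n^*(f,\eps)\le C\,\frac{p^{2-2/m}}{\eps^2}$;
\item $\displaystyle \frac c{\eps^2}\Big(1+\frac{p\eps}R\Big)^{2-2/m}\le n^*(f,\eps;\cP_R)\le\frac C{\eps^2}\Big(1+\frac{p\eps}R\Big)^{2-2/m}$.
\end{enumerate}
Both upper bounds are attained by the block test, which uses neither $\eps$ nor $R$.
\end{theorem}

Three comments are in order.

(a) By Theorem~\ref{thm:generic}(ii), the classical rate $n\asymp\eps^{-2}$ for a single regular constraint is available only when $R\gtrsim p\eps$. The singularity thus reduces the power of every valid test out to a distance of order $p/\sqrt n$.

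(b) If $\delta_{\bR}$ is replaced by $\delta_{\bC}$ in the definition of $n^*$, the worst case in degree at most $m$ has order $p^{2-2/m}/\eps^2$ for small $\eps$, with constants depending on $m$. The upper bound is Theorem~\ref{thm:block}. The lower bound follows from Theorem~\ref{thm:generic}(i) and Lemma~\ref{lem:geom}(iii) below, or from a linear constraint when $m=1$ or $p$ is bounded. The jump at degree three in Theorem~\ref{thm:worst} is therefore caused by alternatives that are far from the real zeros of $f$ and close to its complex zeros.

(c) The lower bounds concern worst-case and random polynomials involving many variables. They do not assert that any particular latent variable model is hard. A single tetrad costs at most $C/\eps^2$, by Theorem~\ref{thm:quad}.

The proofs use two lemmas, established in Appendix~\ref{app:proofs}. For $b\in\bR^d$, arranged as a $p_1\times p_1$ matrix $B$, let
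\[
\Theta(b)=\begin{pmatrix}I&B\\B^T&I+B^TB\end{pmatrix},
\]
with an independent standard normal variable appended if $p$ is odd. If $f$ depends only on $b$, write $\delta(b)$ for the distance from $b$ to its real zeros in $\bR^d$. Then $\delta_{\bR}(\Theta)=\sqrt2\,\delta(b(\Theta))$.

\begin{lemma}[Reduction to a Gaussian mean]\label{lem:red}
If $|b|\le1/4$, then $\Theta(b)\in\cP$. Let $n\ge p\ge4$, and let $f$ depend only on $b$. Suppose $\mu_0,\mu_1$ are probability measures on $\{b:|b|\le1/4,\ \Theta(b)\in\cQ\}$, with $f(b)=0$ under $\mu_0$ and $\delta(b)\ge\eps$ under $\mu_1$. If the two mixtures $\int\cN_d(3\sqrt n\,b,I)\,\mu_i(db)$ have total variation distance at most $1/4$, then $n^*(f,\eps;\cQ)>n$.
\end{lemma}

\begin{lemma}[Geometry of a random form]\label{lem:geom}
Let $m\ge2$. With probability tending to one as $p\to\infty$, the form \eqref{form} satisfies the following for all $b$ and $\Theta$, with constants depending only on $m$:
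\begin{enumerate}
\item $\|\nabla^rf(b)\|\le C\sqrt d\,|b|^{m-r}$ for $1\le r\le m$;
\item $\delta(b)|\nabla f(b)|+\delta(b)^2\sqrt d\,|b|^{m-2}\le C|f(b)|$;
\item $\delta_{\bC}(\Theta)\ge c\,\delta_{\bR}(\Theta)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{sec:pfworst}
The upper bounds for $m=1,2$ follow from Theorem~\ref{thm:quad}, with rank $r=0$ and $r\le p^2$ respectively. For any $f$, one may reject when $\delta_{\bR}(\hat\Theta)\ge\eps/2$, where $\hat\Theta$ is the sample covariance matrix. By \eqref{cov}, both error probabilities are at most $P(|\hat\Theta-\Theta|\ge\eps/2)\le32p^2/(n\eps^2)$. This gives the upper bound for $m\ge3$.

For $f=\theta_{11}-1$, the sample under $I+\eps e_1e_1^T$ has Kullback-Leibler divergence at most $n\eps^2/4$ from the sample under $I$. Pinsker's inequality gives $n^*(f,\eps)\ge2/\eps^2$. This settles the lower bound when $m=1$ or $p$ is bounded. For $m=2$ and large $p$, it follows from Theorem~\ref{thm:generic}(i). It remains to construct a hard cubic for large $p$.

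\subsubsection{The cubic}
Let $C_0\ge1$ be a constant for which (A2) holds for arrays of orders two and three. Set $J=\lceil32C_0^2\rceil$, $s=\lfloor d/(2J+1)\rfloor$ and $k=Js$, so that $k\asymp p^2$. Let $M$ be a $k\times s\times s$ array of independent standard normal variables. For $x\in\bR^k$ and $y\in\bR^s$, define
\[
Q(y)=\Big(\sum_{j,l}M_{ijl}y_jy_l\Big)_{i\le k},\qquad
\varphi(x,y)=1+\frac k2|y|^2-\ip x{Q(y)}.
\]
At any zero of $\varphi$ we have $\ip y{\nabla_y\varphi}=2(\varphi-1)=-2$, so all zeros are regular. Write the first $k+s$ coordinates of $b$ as $a(x,y)$, where $a=4C_0\eps/\sqrt k$, and let $f(b)=\varphi(x,y)$. Both priors will set the remaining coordinates to zero.

\subsubsection{Null and alternative points}
Let $\pi$ be uniform on $\{\pm s^{-1/2}\}^s$, and let
\[
\Omega_0=\{u:3k/4\le|Q(u)|^2\le2k\}.
\]
Each $u\in\Omega_0$ gives a zero of $\varphi$, namely
\begin{equation}\label{nullpt}
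x=Q(u),\qquad y=\frac u{\sqrt{|Q(u)|^2-k/2}},\qquad\text{with }|y|\le\frac2{\sqrt k}.
\end{equation}

Next consider the seminorm $\psi(x)=\sup_{|y|=1}|\ip x{Q(y)}|$. Let $\nu=\cN_k(0,I)$ and
\[
\Omega_1=\{x:|x|^2\le2k,\ \psi(x)\le k/4\}.
\]
Suppose $\|M\|\le C_0\sqrt k$. If $x\in\Omega_1$ and $|x'-x|\le\sqrt k/(4C_0)$, then $\psi(x')\le k/2$, and hence $\varphi(x',y)\ge1$ for \emph{every} $y$. Thus $b=a(x,0)$ satisfies $\delta(b)\ge\eps$.

All these null and alternative points have $|b|\le8C_0\eps$, which is at most $1/4$ if $\eps_0$ is small. Moreover, as $p\to\infty$,
\begin{equation}\label{goodsets}
P(\|M\|>C_0\sqrt k)\to0,\qquad \bE\pi(\Omega_0^c)\to0,\qquad\bE\nu(\Omega_1^c)\to0 .
\end{equation}
The first limit is (A2). The second holds because $|Q(u)|^2\sim\chi_k^2$ for fixed $u$. For the third, fix $x$ with $|x|^2\le2k$. The matrix $(\sum_ix_iM_{ijl})_{j,l}$ has independent $\cN(0,|x|^2)$ entries. By (A2), $\psi(x)\le C_0\sqrt{2sk}\le k/4$ except with probability $e^{-s}$.

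\subsubsection{Indistinguishability}
Let $n=\lfloor cp^2/\eps^2\rfloor$ and $\rho=3\sqrt n\,a$. A small choice of $c$ makes $\rho$ as small as we wish, and $n\ge p$ for large $p$. Compare
\[
P_0=\int\cN_k(\rho Q(u),I)\,\pi(du)\quad\text{and}\quad
P_1=\int\cN_k(\rho x,I)\,\nu(dx)=\cN_k(0,(1+\rho^2)I).
\]
For fixed $u,u'$ with $q=\ip u{u'}$, the pairs $(Q(u)_i,Q(u')_i)$ are independent and standard bivariate normal with correlation $q^2$. Multiply the densities of $\cN(\rho Q(u)_i,1)$ and $\cN(\rho Q(u')_i,1)$ at a point $z$, and average over $M$. The result is $g_2(z,z)$, where $g_2$ is the centered bivariate normal density with variances $1+\rho^2$ and correlation $\omega=\rho^2q^2/(1+\rho^2)$. If $g_1$ is its marginal density, then
\[
\int\frac{g_2(z,z)}{g_1(z)}\,dz=\frac1{\sqrt{1-\omega^2}}\sqrt{\frac{1+\omega}{1-\omega}}=\frac1{1-\omega}\le e^{\rho^2q^2}.
\]
For independent $u,u'\sim\pi$, the overlap $q$ is an average of $s$ independent symmetric signs. By (A3),
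\[
\bE\int\Big(\frac{dP_0}{dP_1}-1\Big)^2dP_1\le\bE e^{k\rho^2q^2}-1\le(1-2J\rho^2)^{-1/2}-1 .
\]

Together with \eqref{goodsets} and Markov's inequality, this shows that for small $c$ and large $p$, some realization of $M$ has $\|M\|\le C_0\sqrt k$ and
\[
\pi(\Omega_0^c)+\nu(\Omega_1^c)+d_{\mathrm{TV}}(P_0,P_1)\le1/5 .
\]
Fix this realization. Let $\mu_0$ be the law of $a(x,y)$ in \eqref{nullpt} with $u\sim\pi(\cdot\mid\Omega_0)$. Let $\mu_1$ be the law of $a(x,0)$ with $x\sim\nu(\cdot\mid\Omega_1)$. Conditioning changes each mixture by at most the discarded mass. By (A4), including the coordinate $y$ changes the null mixture by at most $\rho/\sqrt k\le1/20$. Lemma~\ref{lem:red} now gives $n^*(f,\eps)>n$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}
For large $p_0$, the conclusions of Lemma~\ref{lem:geom} fail with probability at most $\eta/2$. The geometric statements below are made on the event that they hold. Expectations over $f$ are unconditional.

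\subsubsection{Upper bounds}
Part (i) follows from Lemma~\ref{lem:geom}(iii) and Theorem~\ref{thm:block}. For (ii), let $\Theta\in\cP_R$ have $\delta_{\bR}(\Theta)\ge\eps$. Lemma~\ref{lem:geom}(ii) gives $|f(b)|\ge c\eps\sqrt d\,|b|^{m-1}$, and part (i) of that lemma then gives $\|f_r\|/|f(b)|\le C/(\eps R^{r-1})$. With $\Gamma=(1+p\eps/R)^2$, Lemma~\ref{lem:var} yields
\[
\gamma^2\le C(m)\sum_{r=1}^m\frac{\Gamma^{r-1}}{(\ell\eps^2)^r}.
\]
If $\ell\eps^2\ge a\Gamma^{1-1/m}$ with $a\ge1$, each summand is at most $1/a$. A large $a=a(m)$ therefore gives the block test power at least $3/4$.

\subsubsection{Null and alternative points}
The lower bound in (i) follows from that in (ii) with $R=\eps$, so we prove the latter. We choose large constants $\beta_0\ge1$, $\kappa\ge2$ and $p_0$, then a small $c$, and finally a small $R_0$. All depend only on $(m,\eta)$. Put
\[
n=\lfloor c\,\eps^{-2}(1+p\eps/R)^{2-2/m}\rfloor .
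\]
Since $n\ge\lfloor cp/R^2\rfloor$, a small $R_0$ ensures $n\ge p$.

By Lemma~\ref{lem:geom}(i), there is $L=L(m)$ such that $f$ is $L\sqrt d$-Lipschitz on the ball of radius two. Set
\[
R'=\kappa R,\qquad\beta=2L\sqrt d\,\eps/R',\qquad\text{so that }\beta/\sqrt d\le2L/\kappa .
\]
The Lipschitz bound and homogeneity show that
\begin{equation}\label{far}
|v|\le3/2\ \text{ and }\ f(v)\ge\beta/2\quad\Longrightarrow\quad\delta(R'v)\ge\eps .
\end{equation}

Now let $\pi$ be uniform on $\{\pm d^{-1/2}\}^d$, and define subsets of this cube by
\begin{align*}
\Omega_0&=\{u:|f(u)|\le\beta_0,\ |\nabla f(u)|\ge\sqrt d\},\\
\Omega_1&=\{u:f(u)\ge\beta/2,\ |\nabla f(u)|\ge\sqrt d\}.
\end{align*}
For $u$ in either set, let $e=\nabla f(u)/|\nabla f(u)|$. The bound on the Hessian provides $t_0=t_0(m)\in(0,1/2]$ with $(1+t_0)^{m-1}\le3/2$ and
\begin{equation}\label{slope}
\frac{d}{dt}f(u+te)\ge\frac34\sqrt d\qquad\text{for }|t|\le t_0 .
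\end{equation}
Consequently, for small $R_0$, every point $b=R'(u+te)$ with $|t|\le t_0$ satisfies $|b|\le1/4$ and $\Theta(b)\in\cP_R$. If $u\in\Omega_0$ and $p_0$ is large, \eqref{slope} also gives a zero
\[
u^\circ=u+t_ue\ \text{ of }f,\qquad|t_u|\le2\beta_0/\sqrt d\le t_0/2 .
\]

For fixed $u$, the value $f(u)$ is standard normal. It is independent of the projection of $\nabla f(u)$ on $u^\perp$, whose squared length has the law of $m\chi^2_{d-1}$. Define $w(u)=\exp\{\beta f(u)-\beta^2/2\}$. Weighting by $w(u)$ shifts the mean of $f(u)$ to $\beta$ and leaves the law of that projection unchanged. Hence
\begin{equation}\label{mass}
\bE\pi(\Omega_0^c)\le2\Phi(-\beta_0)+o(1),\qquad
\bE\int_{\Omega_1^c}w\,d\pi\le\Phi(-\beta/2)+o(1),
\end{equation}
where $o(1)$ stands for $P(m\chi^2_{d-1}<d)$.

\subsubsection{The case $\beta<\beta_0$}
Here $p\eps/R$ is bounded in terms of $(m,\eta)$, so a small $c$ makes $n\eps^2$ as small as we wish. By \eqref{mass}, $\Omega_0$ is non-empty with probability at least $1-\eta/2$. Take $u\in\Omega_0$ and $v=u^\circ+(\beta/\sqrt d)e$. If $2L/\kappa\le t_0/2$, then \eqref{slope} and \eqref{far} give $\delta(R'v)\ge\eps$. The points $R'u^\circ$ and $R'v$ are $2L\eps$ apart. By (A4), Lemma~\ref{lem:red} applies to the two point masses.

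\subsubsection{The case $\beta\ge\beta_0$}
Put $\rho=3\sqrt nR'/\sqrt d=6L\sqrt n\,\eps/\beta$. In this case $1+p\eps/R\le C(m,\eta)\beta$, so
\begin{equation}\label{rho}
\rho^2\le c\,C(m,\eta)\,\beta^{-2/m},
\end{equation}
and we may assume $\rho\le1$. For a finite measure $\mu$ on the cube, let $P_\mu=\int\cN_d(\rho\sqrt d\,u,I)\,\mu(du)$. Writing $x=\sqrt d\,u\in\{\pm1\}^d$, we have
\[
\frac{dP_{w\pi}}{dP_\pi}(Z)=\int w(u)\prod_{i=1}^d\big(1+x_i\tanh(\rho Z_i)\big)\,\pi(du).
\]
Under $P_\pi$ the $Z_i$ are i.i.d.\ and symmetric, and $\tau=\int\tanh^2(\rho Z_1)\,dP_\pi\le2\rho^2$. Also $\bE w(u)=1$ and $\bE w(u)w(u')=\exp(\beta^2\ip u{u'}^m)$. Therefore
\begin{align*}
1+\bE\int\Big(\frac{dP_{w\pi}}{dP_\pi}-1\Big)^2dP_\pi
&=\iint e^{\beta^2\ip u{u'}^m}\prod_{i=1}^d(1+\tau x_ix_i')\,\pi(du)\pi(du')\\
&=\bE e^{\beta^2q^m},
\end{align*}
where $q$ is an average of $d$ independent signs with mean $\tau$. Using $|q|^m\le2^m\tau^m+4^m(q-\tau)^2$ and (A3), we obtain
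\begin{equation}\label{second}
\bE\|P_{w\pi}-P_\pi\|_1^2\le\exp(2^m\beta^2\tau^m)\big(1-2\cdot4^m\beta^2/d\big)^{-1/2}-1 .
\end{equation}
By \eqref{rho}, the right side is as small as we wish when $\kappa$ is large and $c$ is small.

By \eqref{mass}, \eqref{second} and Markov's inequality, the constants can be chosen so that, with probability at least $1-\eta/2$,
\[
\Delta=\pi(\Omega_0^c)+\int_{\Omega_1^c}w\,d\pi+\|P_{w\pi}-P_\pi\|_1\le\frac1{20}.
\]
Restrict $\pi$ to $\Omega_0$ and $w\pi$ to $\Omega_1$. Each resulting mixture is within $\Delta$ of $P_\pi$ in $L_1$, so normalizing it to have mass one moves it by at most a further $\Delta$. The normalized mixtures thus have total variation distance at most $2\Delta\le1/10$.

Let $\mu_0$ be the image of the first normalized measure under $u\mapsto R'u^\circ$, and $\mu_1$ the image of the second under $u\mapsto R'u$. By (A4), replacing $u$ with $u^\circ$ costs at most $\rho\beta_0$ in total variation, which is at most $1/10$ for small $c$. In view of \eqref{far}, Lemma~\ref{lem:red} gives $n^*(f,\eps;\cP_R)>n$. \qed

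\section{A test for every quadratic constraint}\label{sec:quad}

Theorem~\ref{thm:block} does not give the upper bound for quadrics in Theorem~\ref{thm:worst}, because $\delta_{\bC}$ can be much smaller than $\delta_{\bR}$. For example, the thin ellipse $x^2+t^2(y^2-1)=0$, with $t>0$ small, is at real distance one from $(0,2)$, but has a complex point within $\sqrt3\,t$ of it. We therefore replace $f$ by a family of better conditioned quadratics.

Let $f$ have degree at most two, with quadratic part $\ip\Theta{A\Theta}$ for a self-adjoint operator $A$ on $\bS$ of rank $r$. Let $\Lambda=\{\lambda\ge0:I+2\lambda A\succeq0\}$. For $\lambda\in\Lambda$ we have $I+\lambda A\succeq I/2$, and we define
\[
g_\lambda(X)=\min_{Y\in\bS}\big\{|X-Y|^2+\lambda f(Y)\big\},\qquad W_\lambda=I-(I+\lambda A)^{-1}.
\]
Let $S_1,S_2$ be the sample covariance matrices of two disjoint groups of size $\lfloor n/2\rfloor$. Set
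\[
\hat g_\lambda=g_\lambda\Big(\frac{S_1+S_2}2\Big)-\frac14\ip{S_1-S_2}{W_\lambda(S_1-S_2)},\qquad
T(f)=\sup_{\lambda\in\Lambda}\hat g_\lambda .
\]
The test statistic is $T=\max\{T(f),T(-f)\}$.

\begin{theorem}[Error bounds for quadrics]\label{thm:quad}
Let $n\ge2$ and $\Theta\in\cP$.
\begin{enumerate}
\item If $f(\Theta)=0$, then $P(T>t)\le C(1+r)/(nt)^2$ for all $t>0$.
\item If $\delta_{\bR}(\Theta)\ge\eps>0$, then $P(T\le\eps^2/16)\le C\{(n\eps^2)^{-1}+r(n\eps^2)^{-2}\}$.
\end{enumerate}
In particular, $n^*(f,\eps)\le C\sqrt{1+r}/\eps^2$ for $\eps\le1$.
\end{theorem}

By (i), the critical value can be a constant multiple of $\sqrt{1+r}/n$, so the test need not know $\eps$.

\begin{proof}
Let $v_\lambda=\frac\lambda2(I+\lambda A)^{-1}\nabla f(\Theta)$. Completing the square shows that the minimum defining $g_\lambda(\Theta)$ is attained at $\Theta-v_\lambda$, and that
\begin{gather}
g_\lambda(\Theta)=|v_\lambda|^2+\lambda f(\Theta-v_\lambda)=\lambda f(\Theta)-\ip{v_\lambda}{(I+\lambda A)v_\lambda},\label{gval}\\
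g_\lambda(\Theta+E)=g_\lambda(\Theta)+2\ip{v_\lambda}E+\ip E{W_\lambda E}.\notag
\end{gather}
With $E_i=S_i-\Theta$, it follows that
\begin{equation}\label{ghat}
\hat g_\lambda=g_\lambda(\Theta)+\ip{v_\lambda}{E_1+E_2}+\ip{E_1}{W_\lambda E_2}.
\end{equation}

\emph{Proof of (i).} It suffices to treat $T(f)$. Under the null, \eqref{gval} gives $g_\lambda(\Theta)\le-|v_\lambda|^2/2$. This negative drift will control the linear term in \eqref{ghat}.

Along an eigenvector of $A$ with eigenvalue $a$, the coordinate of $v_\lambda$ is a fixed multiple of $\lambda/(1+\lambda a)$, which is non-negative and increasing on $\Lambda$. Hence
\[
|v_\lambda-v_{\lambda'}|^2\le|v_\lambda|^2-|v_{\lambda'}|^2\qquad\text{for }\lambda'\le\lambda .
\]
We can therefore index $V_s=\ip{v_\lambda}{E_1+E_2}$ by $s=|v_\lambda|^2$. This gives a continuous process on an interval, with $V_0=0$. By \eqref{cov} and (A1), $\|V_s-V_{s'}\|_4\le C\sqrt{|s-s'|/n}$. Applying (A5) on dyadic ranges of $s$, we get
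\begin{equation}\label{lin}
P\Big(\sup_s(V_s-s/2)>t\Big)\le\sum_{j\ge0}P\Big(\sup_{s\le2^{j+1}t}V_s>2^{j-1}t\Big)\le\sum_{j\ge0}\frac C{(2^jnt)^2}\le\frac C{(nt)^2}.
\end{equation}

For the bilinear term, let $a_1\le\dots\le a_r$ be the non-zero eigenvalues of $A$, with orthonormal eigenvectors $U_i$. Put $\Sigma_j=\sum_{i\le j}\ip{U_i}{E_1}\ip{U_i}{E_2}$. The corresponding eigenvalues $\lambda a_i/(1+\lambda a_i)$ of $W_\lambda$ lie in $[-1,1]$ and are non-decreasing in $i$. Summation by parts gives
\[
\sup_{\lambda\in\Lambda}|\ip{E_1}{W_\lambda E_2}|\le3\max_{j\le r}|\Sigma_j| .
\]
Independence, \eqref{cov} and (A1) give $\|\Sigma_j-\Sigma_i\|_4\le C\sqrt{|j-i|}/n$. By (A5), the maximum has $L_4$-norm at most $C\sqrt r/n$. Together with \eqref{ghat} and \eqref{lin}, this proves (i).

\emph{Proof of (ii).} Replacing $f$ by $-f$ if needed, assume that $f>0$ on the open ball of radius $\eps$ around $\Theta$. We claim that some $\lambda\in\Lambda$ satisfies
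\begin{equation}\label{witness}
|v_\lambda|\le\eps/2\qquad\text{and}\qquad g_\lambda(\Theta)\ge\eps^2/8 .
\end{equation}
If $|v_\lambda|=\eps/2$ for some $\lambda$, this follows from the first expression in \eqref{gval}. Otherwise $|v_\lambda|<\eps/2$ throughout $\Lambda$, by continuity, and there are two cases.

If $A\succeq0$, then $\Lambda=[0,\infty)$ and $g_\lambda(\Theta)\ge\lambda\min_{|Y-\Theta|\le\eps/2}f(Y)$. This tends to infinity with $\lambda$.

If the least eigenvalue $a_1$ is negative, take $\lambda=-1/(2a_1)$ and $Y=\Theta-v_\lambda$. Choose the sign of $U_1$ so that $\ip{\nabla f(Y)}{U_1}\le0$. Then
\[
0<f(Y+\eps U_1/2)\le f(Y)+a_1\eps^2/4,
\]
so $g_\lambda(\Theta)\ge\lambda f(Y)\ge\eps^2/8$. This proves \eqref{witness}.

For this non-random $\lambda$, \eqref{ghat} and \eqref{cov} show that $\hat g_\lambda$ has mean at least $\eps^2/8$ and variance at most $C(\eps^2/n+r/n^2)$. Since $T\ge\hat g_\lambda$, Chebyshev's inequality gives (ii). The last assertion follows by rejecting when $T>\eps^2/16$.
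\end{proof}

\section{Discussion}\label{sec:disc}

The degree of a constraint determines its worst-case cost, which stops growing at degree three. For the random forms \eqref{form}, the cost of a nearby singularity is borne by all tests, and a singularity-agnostic calibration of fixed accuracy adds only a constant factor. Several questions remain.

\subsection{Many constraints}
A system of linear equations costs at most $Cp/\eps^2$, since its sum of squares is a quadric. A system of quadratic equations can already cost $cp^2/\eps^2$. To see this, use $k$ of the spare coordinates in Section~\ref{sec:pfworst} for a vector $z$, and replace $\varphi=0$ by
\[
z=Q(y),\qquad1+k|y|^2/2-\ip xz=0 .
\]
The null points \eqref{nullpt} have $|z|\le6/\sqrt k$, and the alternatives $(x,0,0)$ are at least as far from the null as before, so the same proof applies. We do not know the worst-case rate for two quadratic equations.

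\subsection{Particular models}
It would be useful to determine $n^*$ for the full systems of constraints that define factor models or latent trees. Comment (b) suggests beginning with a comparison of the distances to their real and complex zero sets that is uniform in the dimension.

\subsection{Conditioning and calibration}
Our sample complexity bounds assume $\Theta\in\cP$. For ill-conditioned matrices, an affinely invariant separation would be more natural and may lead to other rates. Also, Theorem~\ref{thm:quad} supplies only a conservative critical value. We have not shown that its rate can be attained, for every quadric, by a statistic with a dimension-free normal approximation like that of Theorem~\ref{thm:block}(i).

\appendix

\section{Review of some standard inequalities}

\noindent\textbf{(A1)} A polynomial $Y$ of degree at most $k$ in jointly normal variables satisfies $\|Y\|_q\le(q-1)^{k/2}\|Y\|_2$ for $q\ge2$ \citep[Chapter 5]{janson}.

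\smallskip\noindent\textbf{(A2)} If $G$ is an array of order $k$ with independent standard normal entries and all side lengths at most $d$, then $P(\|G\|>C(k)\sqrt d)\le e^{-d}$. Indeed, each unit sphere has a $1/(2k)$-net with at most $(1+4k)^d$ points. The norm is at most twice the maximum over the product of these nets, and a union bound applies.

\smallskip\noindent\textbf{(A3)} If $q$ is an average of $d$ independent signs with mean $\tau$, then $\bE e^{\lambda(q-\tau)^2}\le(1-2\lambda/d)^{-1/2}$ for $0\le\lambda<d/2$. This follows by integrating Hoeffding's bound $\bE e^{t(q-\tau)}\le e^{t^2/(2d)}$ over $t\sim\cN(0,2\lambda)$.

\smallskip\noindent\textbf{(A4)} The total variation distance between $\cN_d(a,I)$ and $\cN_d(a',I)$ is at most $|a-a'|/2$, by Pinsker's inequality.

\smallskip\noindent\textbf{(A5)} If $(V_s)_{0\le s\le L}$ is continuous, $V_0=0$ and $\|V_s-V_{s'}\|_4\le\sigma\sqrt{|s-s'|}$, then $\|\sup_s|V_s|\|_4\le C\sigma\sqrt L$. To prove it, bound the supremum by the sum over $j\ge0$ of the largest increment across the $2^j$ dyadic intervals of level $j$. The $j$th term has $L_4$-norm at most $2^{-j/4}\sigma\sqrt L$. Linear interpolation gives the same result for integer-indexed sequences.

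\section{Additional proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:red}}
We may ignore the appended variable. We have $\Theta(b)=\Pi\Pi^T$ with $\Pi=\left(\begin{smallmatrix}I&0\\B^T&I\end{smallmatrix}\right)$. If $|b|\le1/4$, the singular values of $\Pi$ lie in $[3/4,5/4]$, so $\Theta(b)\in\cP$.

The data matrix has the law of $(U,UB+\Xi)$, where $U$ and $\Xi$ are independent standard normal $n\times p_1$ matrices. The bound $P(\|U\|>\sqrt n+\sqrt{p_1}+t)\le e^{-t^2/2}$ \citep{ds} shows that $V=U/(3\sqrt n)$ has norm at most one, except with probability at most $e^{-n/2}$.

Let $Z=3\sqrt nB+\Xi'$, where $\Xi'$ is an independent standard normal $p_1\times p_1$ matrix. Given any $U$ with $\|V\|\le1$, the matrix
\[
VZ+(I-VV^T)^{1/2}\,\Xi
\]
has the same conditional law as $UB+\Xi$. It is obtained from $Z$ by a randomization that does not involve $B$. The two mixture laws of the data therefore have total variation distance at most $1/4+e^{-n/2}<1/2$. A test with both errors at most $1/4$ would force this distance to be at least $1/2$. Smaller sample sizes are excluded as well, because a test may ignore observations. \qed

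\subsection{Proof of Lemma~\ref{lem:geom}}
Constants here depend only on $m$. Part (i) follows from (A2), since $\|\nabla^rf(b)\|\le m^r\|G\|\,|b|^{m-r}$.

We next show that, with probability tending to one,
\begin{equation}\label{saddle}
\lambda_{\max}(\pm\nabla^2f(b))\ge c\sqrt d\,|b|^{m-2}\qquad\text{for all }b\ne0\text{ and both signs}.
\end{equation}
By homogeneity we may take $|b|=1$. For fixed $b$, rotation invariance shows that the compression of $\nabla^2f(b)$ to $b^\perp$ is distributed as a constant multiple of $W=\Xi+\Xi^T$, where $\Xi$ is a standard normal square matrix of size $d-1$.

The sum of the positive eigenvalues of $W$ equals $\max_{0\preceq\Pi\preceq I}\tr(\Pi W)$, so it is a $2\sqrt d$-Lipschitz function of $\Xi$. By the semicircle law, its mean is at least $cd^{3/2}$ for large $d$. Gaussian concentration then gives
\[
P\big(\lambda_{\max}(W)<c\sqrt d/2\big)\le e^{-c'd^2},
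\]
and the same holds for $-W$. By (i), the Hessian is $C\sqrt d$-Lipschitz on the unit ball. A union bound over a net of the sphere with small constant mesh, which has $e^{Cd}$ points, proves \eqref{saddle}.

To prove (ii), write $\delta=\delta(b)$. We may assume $\delta>0$ and, by symmetry, $f(b)>0$. Then $f>0$ within distance less than $\delta$ of $b$. Also $\delta\le|b|$, because $f(0)=0$. By \eqref{saddle}, there is a unit vector $e$ with $\nabla^2f(b)[e,e]\le-c\sqrt d\,|b|^{m-2}$, and we choose its sign so that $\ip{\nabla f(b)}e\le0$. For $0<t<\delta$, Taylor's formula and (i) give
\[
0<f(b+te)\le f(b)-t^2\sqrt d\,|b|^{m-2}\Big(\frac c2-\frac{Ct}{|b|}\Big).
\]
Taking $t$ to be a small multiple of $\delta$ yields $\delta^2\sqrt d\,|b|^{m-2}\le Cf(b)$. A step of length $\delta/2$ against the gradient similarly gives
\[
0<f(b)-\frac\delta2|\nabla f(b)|+C\delta^2\sqrt d\,|b|^{m-2}.
\]
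These two inequalities prove (ii).

Finally, (i), (ii) and $\delta\le|b|$ imply $\delta^r\|\nabla^rf(b)\|\le C|f(b)|$ for $1\le r\le m$. If $\delta>0$ and $z\in\bC^d$, expanding in the real and imaginary parts of $z$ gives
\[
|f(b+z)-f(b)|\le C|f(b)|\sum_{r=1}^m\big(\sqrt2\,|z|/\delta\big)^r .
\]
This is less than $|f(b)|$ when $|z|\le c\delta$, which proves (iii). \qed

\end{document}
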